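# Equivalence of the Least Squares and Likelihood Contrasts in Hidden Markov Models with Invertible Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hidden Markov model (HMM) can be fitted by minimizing the Kullback–Leibler rate, or by minimizing the excess mean square error of the one-step predictor. The second contrast involves only a conditional mean, and we show that it nevertheless controls the first. Firstly, we prove that the two contrasts are equivalent for finite-state models with invertible transition matrices, when the observation densities belong to a smooth, suitably dominated family parametrized by its mean. The constants depend only on the family, a compact range for the means, a bound on the number of states, and a lower bound on the absolute determinants. It follows that the recursive conditional least squares estimator, when it converges to a regular true value, is within a uniform factor of efficiency. Secondly, we give two extensions for bounded signals in Gaussian white noise. For scalar observations and a true model with positive transitions and separated means, singular transition matrices are allowed at the price of further conditional moments. On arbitrary state spaces, a Hölder inequality holds if both chains have a holding probability larger than 1/2.

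## 1 Introduction

LeGland and Mevel [7] study two recursive estimators for HMMs: the recursive maximum likelihood estimator (RMLE), and the recursive conditional least squares estimator (RCLSE). Algorithms of the second kind go back to Arapostathis and Marcus [2], and to Collings, Krishnamurthy and Moore [3]. The estimators are governed by two contrast functions, $K_{\rm ML}$ and $K_{\rm CLS}$, both minimal at the true parameter. The first compares the laws of the observations, while the second compares only their conditional means. It is left undecided in [7] whether $K_{\rm CLS}$ has false global minima, whether its Hessian is invertible, and how much efficiency least squares can lose.

For a signal in Gaussian white noise in *continuous* time, the two contrasts coincide, by the likelihood ratio formula of Kailath [5]; see Weissman [13]. In discrete time this fails completely, since all i.i.d. sequences with a given mean have the same predictor.

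The closest results known to us are qualitative. Liu, Hsu, Ravikumar and Risteski [10] show that the regression of one observation on the preceding one identifies a Gaussian HMM, if the transition matrix is doubly stochastic and invertible and the means are linearly independent unit vectors. Mattila, Rojas, Krishnamurthy and Wahlberg [11] recover a full rank model on a finite alphabet from its entire filter. Alexandrovich, Holzmann and Leister [1] recover an ergodic model with invertible transitions and distinct observation laws from the entire law of the observations.

The main result of this paper, Theorem 2.1, is the inequality
$$c\,K_{\rm CLS}\le K_{\rm ML}\le C\,K_{\rm CLS}$$
under Assumptions A and B below, for models with boundedly many states and determinants bounded away from zero. It has a finite horizon form, and requires no stationarity, ergodicity, genericity or identifiability. The two models may have different numbers of states, and the constants remain bounded when means merge or transition probabilities vanish. Corollary 2.6 answers the three questions above for this class. Section 3 treats singular transition matrices and arbitrary state spaces in the Gaussian case, and Section 4 tests the hypotheses on examples. We do not address stationary points of the contrasts away from their minima.

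The idea of the proof is the following. The difference of the two predictors is, up to normalization, linear in the tensor product of the two filters. By the Cayley–Hamilton theorem, the inverse of a transition is a combination of its positive powers. We can therefore undo the motion of the chain, and compare the two models as if a frozen state were observed repeatedly. In that static problem, the posterior means determine the prior.

### 1.1 Statistical model

Observations take values in a $\sigma$-finite measure space $(\mathsf Y,\lambda)$, and the quantity to be predicted is a statistic $\psi:\mathsf Y\to\mathbf R^d$. In [7], $\psi(y)=y$. Let $O\subset\mathbf R^d$ be open, let $U\subset O$ be compact and convex, and let $\{b(a,\cdot),\,a\in O\}$ be positive probability densities with respect to $\lambda$.

**Assumption A :** The family is parametrized by its mean, i.e. $\int\psi(y)\,b(a,y)\,\lambda(dy)=a$ for all $a\in O$.

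**Assumption B :** The mapping $a\mapsto b(a,y)$ is $C^\infty$ for every $y$, and for every $k\ge0$
$$\int(1+|\psi|^2)\,\frac{\bar b_k^{\,2}}{\underline b}\,d\lambda<\infty,\qquad\text{where}\quad \bar b_k(y)=\sup_{a\in O,\,|\beta|\le k}|\partial_a^\beta b(a,y)|,\quad \underline b(y)=\inf_{a\in O}b(a,y).$$

Assumption B justifies every differentiation under the integral sign below. We put $\sigma^2=\sup_{a\in U}\int|\psi|^2\,b(a,\cdot)\,d\lambda$.

A *model* consists of the following.

- A Markov chain $\{X_n,\,n\ge0\}$ on $\{1,\dots,N\}$, with transition matrix $Q=(q^{i,j})$ and arbitrary initial distribution $p=(p^i)$.
- Means $a_1,\dots,a_N\in U$, not necessarily distinct. Given the chain, the observations $\{Y_n,\,n\ge0\}$ are independent, and $Y_n$ has density $b(a_{X_n},\cdot)$.

We compare a *true* model with a *candidate* model $(N',Q',p',a')$. Primes always refer to the candidate, and $\mathbf E$ is the expectation under the true model.

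**Example 1.1** [conditionally Gaussian observations] Let $\lambda$ be the standard Gaussian measure on $\mathbf R^d$, and let
$$b(a,y)=\exp\{a\cdot y-\tfrac12|a|^2\},\qquad\psi(y)=y .$$
Both assumptions hold for bounded $O$. They also hold for the Poisson and binomial families, if $O$ is relatively compact in the interior of the range of the means. Further examples, with $O$ bounded, are the translates of the logistic density, or of a Student density with more than two degrees of freedom.

### 1.2 Prediction filters and contrast functions

Let $B(y)={\rm diag}[b(a_i,y)]$, and let $^*$ denote transposition. The likelihood $Z_n$ of $(Y_0,\dots,Y_{n-1})$ and the prediction filter $p_n$, which is a probability vector, are given by
$$Z_n\,p_n^*=p^*B(Y_0)Q\cdots B(Y_{n-1})Q .$$
Put $\mu_n=\sum_ip_n^i\,\delta_{a_i}$, and write $\mu[f]=\int f\,d\mu$. Given the past, $Y_n$ has density $\pi_n(y)=\mu_n[b(\cdot,y)]$, and the predictor of $\psi(Y_n)$ is $m_n=\int\psi\,\pi_n\,d\lambda$. The candidate quantities are computed from the same observations. Define
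$$H_n=\mathbf E\int\pi_n\log\frac{\pi_n}{\pi_n'}\,d\lambda,\qquad D_n=\mathbf E|m_n-m_n'|^2 .$$
Then $H_0+\dots+H_{n-1}$ is the Kullback–Leibler divergence between the two laws of $(Y_0,\dots,Y_{n-1})$, and $D_n$ is the excess mean square error of the candidate predictor. The contrast functions are
$$K_{\rm ML}=\limsup_{n\to\infty}\frac1n\sum_{k<n}H_k,\qquad K_{\rm CLS}=\limsup_{n\to\infty}\frac1{2n}\sum_{k<n}D_k .$$
Under the hypotheses of [7], these are the contrasts defined there, because the filters forget their initial condition and are geometrically ergodic [8].

One comparison is elementary. By the Cauchy–Schwarz inequality, $|m_n-m'_n|^2\le4\sigma^2\int(\sqrt{\pi_n}-\sqrt{\pi'_n})^2\,d\lambda$. The last integral is at most the Kullback–Leibler divergence, hence
$$D_n\le4\sigma^2H_n .\tag{1}$$

For the converse we use two facts. Firstly, with $\xi^{i,j}=a_i-a_j'$ and $M(y)=B(y)Q\otimes B'(y)Q'$, Assumption A gives
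$$(p\otimes p')^*M(Y_0)\cdots M(Y_{k-1})\,\xi=Z_kZ_k'\,(m_k-m_k').\tag{2}$$
Secondly, conditioning on $(Y_0,\dots,Y_{n-1})$ only replaces $(p,p')$ by $(p_n,p_n')$. An inequality proved at time $0$ for all initial distributions can thus be applied conditionally at time $n$, and then integrated. We call this *restarting*.

## 2 Equivalence of the contrast functions

**Theorem 2.1** *Let Assumptions A and B hold, and fix $N_0\ge1$ and $\kappa>0$. There exist $C$ and $L$, depending only on $(b,\psi,U,N_0,\kappa)$, with the following property. For any two models with $N,N'\le N_0$ and $|\det Q|,|\det Q'|\ge\kappa$, and for any $n\ge0$,*
$$\frac{D_n}{4\sigma^2}\le H_n\le C\sum_{k=0}^LD_{n+k}.$$
*Consequently, with $C_0=2C(L+1)$,*
$$\frac1{2\sigma^2}\,K_{\rm CLS}\le K_{\rm ML}\le C_0\,K_{\rm CLS}.$$

In particular, two such models with the same predictors have the same observation law. The constants are obtained by compactness and are not explicit. In the proofs, $C$ may change from line to line.

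### 2.1 Three lemmas

The first lemma removes the dynamics. For any measurable $w$ with $|w|\le1/\bar b_0$, put
$$c_w(a,a')=\int w(y)\,b(a,y)\,b(a',y)\,\lambda(dy),$$
and write $c_0$ for the choice $w=1/\bar b_0$. These functions are smooth and symmetric on $O\times O$, and $0<c_0\le1$. Let $\mathcal A$ be the real algebra generated by the constants and the ratios $c_w/c_0$.

**Lemma 2.2** *For any $\Phi\in\mathcal A$, there exist $C_\Phi$ and $L_\Phi$ such that all pairs of models as in Theorem 2.1 satisfy*
$$\big|(\mu_0\otimes\mu_0')[\Phi(a,a')\,(a-a')]\big|\le C_\Phi\sum_{k=0}^{L_\Phi}D_k^{1/2}.$$

*Proof.* Let
$$T_w=\int w(y)\,M(y)\,\lambda(dy)={\rm diag}[c_w(a_i,a_j')]\;(Q\otimes Q').$$
Integrate (2), as an identity in $(y_0,\dots,y_{k-1})$, against $\prod_lw_l(y_l)\,\lambda(dy_l)$. Since $Z_k'\le\prod_l\bar b_0(y_l)$, we obtain for any $k\ge0$
$$|(p\otimes p')^*\,T_{w_0}\cdots T_{w_{k-1}}\,\xi|\le\mathbf E|m_k-m_k'|\le D_k^{1/2}.\tag{3}$$

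Let $T$ be the matrix $T_w$ for $w=1/\bar b_0$. It is substochastic, so its eigenvalues lie in the unit disc. Moreover
$$|\det T|\ge\Big(\min_{U\times U}c_0\Big)^{NN'}\kappa^{N+N'}.$$
By the Cayley–Hamilton theorem, $T^{-1}$ is a polynomial in $T$ of degree less than $N_0^2$, with uniformly bounded coefficients. Now
$$T_w\,T^{-1}={\rm diag}\big[(c_w/c_0)(a_i,a_j')\big].$$
Hence ${\rm diag}[\Phi(a_i,a_j')]$ is a linear combination of products of matrices $T_w$. The number of products, their lengths and the coefficients are bounded uniformly over the models. The result follows from (3). □

The second lemma deals with merging means. Measuring the distance between mixing distributions by their moments follows Lindsay [9] and Wu and Yang [14]. Limits of normalized differences are also a familiar tool for mixtures, see Heinrich and Kahn [4].

Let $n_0=2N_0$. For a signed measure $\nu$ with at most $n_0$ atoms, all in $U$, put $\|\nu\|=\max_{|\beta|<n_0}|\nu[a^\beta]|$. By a *point distribution* we mean a finite linear combination of Dirac masses at points of $U$ and of their derivatives.

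**Lemma 2.3** *(i) For any such $\nu$ and any $f\in C^\infty(O)$,*
$$|\nu[f]|\le C\,\|\nu\|\max_{|\beta|<n_0}\sup_U|\partial^\beta f| .$$
*(ii) Any sequence of such measures with $\|\nu\|=1$ has a subsequence which converges, on every $f\in C^\infty(O)$, to a nonzero point distribution.*

*Proof.* Let the points $u_0,\dots,u_{n_0-1}\in U$ include the atoms of $\nu$. By Kergin [6] and Micchelli [12], the polynomial
$$If(a)=\sum_{j<n_0}\int_{\Sigma_j}d^jf(t_0u_0+\dots+t_ju_j)\,(a-u_0,\dots,a-u_{j-1})\,dt$$
agrees with $f$ at these points. Here $d^jf$ is the $j$-th differential, and $\Sigma_j$ is the standard simplex, with volume $1/j!$. Thus $\nu[f]=\nu[If]$, which gives (i).

For (ii), extract a subsequence along which the points $u_j$ and the moments of degree less than $n_0$ converge. The coefficients of $If$ are continuous in the points, so $\nu[f]$ converges. The limit satisfies the bound in (i), and vanishes when $f$ vanishes near the limit points. It is therefore a point distribution. One of its moments has modulus $1$, so it is nonzero. □

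Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, and applying (i) to $f=b(\cdot,y)$, we get
$$\int\pi_n\log\frac{\pi_n}{\pi_n'}\,d\lambda\le\int\frac{(\pi_n-\pi_n')^2}{\underline b}\,d\lambda\le C\,\|\mu_n'-\mu_n\|^2.\tag{4}$$

The third lemma states that posterior means determine the prior, even to infinitesimal order.

**Lemma 2.4** *Let $\mathsf Y_0\subset\mathsf Y$ have full measure, and let $\mathcal G$ be the multiplicative group generated by the functions $b(\cdot,y)/b(\cdot,\tilde y)$ with $y,\tilde y\in\mathsf Y_0$. Let $\mu$ be a finitely supported probability measure on $U$, and let $\nu$ be a point distribution. If*
$$(\mu\otimes\nu)[t(a)\,t(a')\,(a-a')]=0\qquad\text{for all }t\in\mathcal G,\tag{5}$$
*then $\nu$ is a multiple of $\mu$.*

*Proof.* We begin with two properties of $\mathcal G$.

(a) *Some $t_0\in\mathcal G$ is one-to-one on $F={\rm supp}\,\mu\cup{\rm supp}\,\nu$.* For $u\ne v$, the densities $b(u,\cdot)$ and $b(v,\cdot)$ have different means, so they are not proportional. Hence the homomorphism $t\mapsto\log(t(u)/t(v))$ is nonzero. Choose $t_1,\dots,t_l\in\mathcal G$ which together separate the points of $F$, and consider $t_1^{n_1}\cdots t_l^{n_l}$. Each pair of points of $F$ excludes only a hyperplane of exponents, and finitely many hyperplanes do not cover $\mathbf Z^l$.

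(b) *At any $v\in U$, the linear span of $\mathcal G$ realizes every Taylor polynomial of every order.* This span is an algebra containing the constants. It is thus enough to show that the gradients $\nabla t(v)$, $t\in\mathcal G$, span $\mathbf R^d$. If $x$ is orthogonal to all of them, then $x\cdot\nabla b(v,y)=c\,b(v,y)$ on $\mathsf Y_0$ for some constant $c$. Integration gives $c=0$. Integration against $\psi$ then gives $x=0$, by Assumption A.

Write $\nu=\sum_v\nu_v$, with $\nu_v$ supported at $v$, and let $u_0$ maximize $t_0$ on ${\rm supp}\,\mu$. Since $\mu$ itself solves (5), we may subtract a multiple of $\mu$ from $\nu$ and assume $\nu_{u_0}[1]=0$. We must show that $\nu=0$.

Suppose not, and let $v_0$ maximize $t_0$ on ${\rm supp}\,\nu$. For $t\in\mathcal G$, apply (5) to $t\,t_0^n$:
$$\sum_{u,v}\mu\{u\}\,t(u)\,t_0(u)^n\;\nu_v\big[(u-\cdot)\,t\,t_0^n\big]=0\qquad\text{for all }n\ge0 .$$
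The term indexed by $(u,v)$ is $(t_0(u)t_0(v))^n$ times a polynomial in $n$. The largest base occurs only at $(u_0,v_0)$, so the corresponding polynomial vanishes identically. Its value at $n=0$ gives $\nu_{v_0}[(u_0-\cdot)\,t]=0$.

By (b), the product of $\nu_{v_0}$ with each coordinate of $u_0-\cdot$ is the zero distribution. Therefore $v_0=u_0$, and $\nu_{v_0}$ is a multiple of $\delta_{u_0}$. As $\nu_{u_0}[1]=0$, it follows that $\nu_{v_0}=0$, a contradiction. □

### 2.2 Proof of Theorem 2.1

By (1), (4) and restarting, the theorem follows from the next result.

**Proposition 2.5** *There exist $C$ and $L$ such that all pairs of models as in Theorem 2.1 satisfy*
$$\|\mu_0'-\mu_0\|^2\le C\sum_{k=0}^LD_k .$$

*Proof.* Otherwise, for each $n$ there is a pair of models with $\|\mu_0'-\mu_0\|^2>n\sum_{k\le n}D_k$. For this pair, put
$$\mu^{(n)}=\mu_0,\qquad\nu^{(n)}=\frac{\mu_0'-\mu_0}{\|\mu_0'-\mu_0\|}.$$
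Along a subsequence, the atoms and weights of $\mu^{(n)}$ converge and define a probability measure $\mu$. By Lemma 2.3, we may also assume that $\nu^{(n)}$ converges to a point distribution $\nu\ne0$, with $\nu[1]=0$.

Let $\Phi\in\mathcal A$. Since $\Phi$ is symmetric, $(\mu^{(n)}\otimes\mu^{(n)})[\Phi\,(a-a')]=0$. Lemma 2.2 then shows that $(\mu^{(n)}\otimes\nu^{(n)})[\Phi\,(a-a')]\to0$. The functions $a'\mapsto\int\Phi(a,a')(a-a')\,\mu^{(n)}(da)$ converge uniformly on $U$, together with their derivatives. Hence, by Lemma 2.3,
$$(\mu\otimes\nu)[\Phi(a,a')\,(a-a')]=0\qquad\text{for all }\Phi\in\mathcal A.\tag{6}$$

It remains to pass from (6) to (5). Let $\mathcal J$ map a smooth function on $O\times O$ to its Taylor polynomials at the points of ${\rm supp}\,\mu\times{\rm supp}\,\nu$, truncated at the order of $\nu$. This is a homomorphism onto a finite-dimensional algebra, and the left side of (6) depends only on $\mathcal J\Phi$. Put
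$$\Phi_y(a,a')=\frac{b(a,y)\,b(a',y)}{c_0(a,a')} .$$
If a linear form $\ell$ vanishes on $\mathcal J\mathcal A$, then
$$\int w(y)\,\ell(\mathcal J\Phi_y)\,\lambda(dy)=\ell(\mathcal J(c_w/c_0))=0\qquad\text{whenever }|w|\le1/\bar b_0 .$$
Thus $\ell(\mathcal J\Phi_y)=0$ for almost every $y$. Applying this to a finite basis of such forms, we find a set $\mathsf Y_0$ of full measure on which $\mathcal J\Phi_y\in\mathcal J\mathcal A$.

Since $\Phi_y>0$, the element $\mathcal J\Phi_y$ is invertible. In a finite-dimensional algebra, the inverse of an element is a polynomial in that element, so this inverse also lies in $\mathcal J\mathcal A$. Taking products of ratios $\Phi_y/\Phi_{\tilde y}$, we see that $\mathcal J(t\otimes t)\in\mathcal J\mathcal A$ for all $t\in\mathcal G$. So (6) implies (5).

By Lemma 2.4, $\nu$ is a multiple of $\mu$. This contradicts $\nu[1]=0$ and $\nu\neq0$. □

### 2.3 The recursive CLSE

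Consider a parametric family $(Q_\theta,a_\theta)$, $\theta\in\Theta$, of models with at most $N_0$ states, with $\psi(y)=y$ and true value $\alpha$. In addition to Assumptions A and B, suppose that the hypotheses of [7, Theorems 2.4, 2.6 and 2.7] hold. Let $M_{\rm ML}$ and $M_{\rm CLS}$ be the zero sets of the two contrasts, and let
$$I_{\rm F}=\partial^2K_{\rm ML}(\alpha),\qquad\Lambda=\partial^2K_{\rm CLS}(\alpha).$$

By [7], the non-recursive least squares estimator converges in probability to $M_{\rm CLS}$. If the RMLE and the RCLSE converge to $\alpha$, their averages are asymptotically normal, with covariances $I_{\rm F}^{-1}$ and $\Lambda^{-1}\Gamma\Lambda^{-1}$ respectively, provided the inverses exist. Here $\Gamma$ is the limiting covariance of $n^{-1/2}\sum_{k\le n}\partial m_k^*\,(Y_k-m_k)$ at $\theta=\alpha$.

**Corollary 2.6** *Assume that $|\det Q_\alpha|>\kappa$.*

*(i) A parameter $\theta$ with $\det Q_\theta\ne0$ belongs to $M_{\rm CLS}$ if and only if it belongs to $M_{\rm ML}$. If no $Q_\theta$ is singular, the least squares estimator converges in probability to $M_{\rm ML}$.*

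*(ii) If $\alpha$ is interior to $\Theta$, then $C_0^{-1}I_{\rm F}\le\Lambda\le2\sigma^2I_{\rm F}$. If moreover $I_{\rm F}$ is invertible, then $\alpha$ is an isolated stationary point of $K_{\rm CLS}$, and*
$$\Lambda^{-1}\Gamma\Lambda^{-1}\le\sigma^2C_0\;I_{\rm F}^{-1}.$$

The factor $\sigma^2C_0$ depends neither on $\alpha$ nor on the parametrization, however ill-conditioned $I_{\rm F}$ may be.

*Proof.* For (i), apply Theorem 2.1 with the smaller of the two absolute determinants. For (ii), the theorem applies in a neighbourhood of $\alpha$, where both contrasts attain their minimum $0$. Comparing second order expansions gives the bounds on $\Lambda$. If $\Lambda$ is invertible, the gradient of $K_{\rm CLS}$ has an isolated zero at $\alpha$.

In the stationary regime, the terms defining $\Gamma$ are martingale differences, and the conditional covariance of $Y_k$ is at most $\sigma^2I$. Hence $\Gamma\le\sigma^2\,\mathbf E[\partial m^*\partial m]$. Also $K_{\rm CLS}(\theta)=\frac12\mathbf E|m^\theta-m^\alpha|^2$, so Fatou's lemma gives $\mathbf E[\partial m^*\partial m]\le\Lambda$. Therefore $\Lambda^{-1}\Gamma\Lambda^{-1}\le\sigma^2\Lambda^{-1}\le\sigma^2C_0I_{\rm F}^{-1}$. □

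## 3 Conditionally Gaussian observations

In this section the densities are those of Example 1.1, and all means have norm at most $R$.

### 3.1 Singular transition matrices

Let $d=1$, and define
$$A={\rm diag}[e^{-a_i^2/2}]\;Q=B(0)\,Q,$$
and $A'$ likewise. We now predict $\psi(y)=(y,y^2,\dots,y^J)$. The definitions of $m_n$, $D_n$ and $K_{\rm CLS}$, and inequality (1), are unchanged. With $\nu_n=\mu_n'-\mu_n$, the vector $m_n'-m_n$ is the image of $(\nu_n[a],\dots,\nu_n[a^J])$ by a fixed invertible matrix.

The next result shows that each small eigenvalue costs at most one conditional moment.

**Theorem 3.1** *Fix $N_0,R,\varepsilon,\kappa>0$ and integers $r,r'\ge0$, and let $J=r+r'+1$. Consider two models with at most $N_0$ states such that*

- *the true model satisfies $q^{i,j}\ge\varepsilon$ for all $i,j$, and $|a_i-a_j|\ge\varepsilon$ for $i\ne j$;*
- *$A$ and $A'$ have at most $r$ and $r'$ eigenvalues, respectively, of modulus less than $\kappa$, counted with algebraic multiplicity.*

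*Then $K_{\rm ML}\le C\,K_{\rm CLS}$, where $C$ depends only on the fixed constants.*

For $r=r'=0$ the conditional mean is enough. For i.i.d. sequences with $N$ components, we have $r=r'=N-1$, and we recover the classical number $2N-1$ of moments [9, 14].

We need a standard bound on exponential sums.

**Lemma 3.2** *Let $f(y)=\sum_{j=1}^nc_je^{u_j\cdot y}$ on $\mathbf R^k$, with $c_j\in\mathbf C$, $u_j\in\mathbf R^k$ and $|u_j|\le\rho$. There exists $C=C(n,k,\rho)$ such that*
$$|f(z)|\le Ce^{C|z|}\int_{[-1,1]^k}|f|\qquad\text{for all }z\in\mathbf C^k .$$

*Proof.* For $k=1$, $f$ solves $\prod_j(\partial-u_j)f=0$. The $L^1[-1,1]$ norm of a solution is a continuous positive function of $(u_j)\in[-\rho,\rho]^n$ and of the initial vector $(f(0),\dots,f^{(n-1)}(0))$ in the unit sphere. By compactness, the initial vector is bounded by $C\int_{-1}^1|f|$. Solving the differential equation gives the bound at $z$. For $k>1$, treat one variable at a time. □

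*Proof of Theorem 3.1.* Put $L=N_0^2+1$. Since $p_n^i\ge\varepsilon$ for $n\ge1$, restarting reduces the theorem to the inequality $H_1\le C\sum_{k=1}^LD_k$ for initial distributions with all $p^i\ge\varepsilon$.

Regard $Z_1$, $Z_1'$ and $\nu_1$ as functions of $Y_0=y$, and define
$$g(y,s)=Z_1Z_1'\,\nu_1[e^{sa}],\qquad\delta=\int_{[-1,1]^2}|g| .$$
The function $g$ is an exponential sum with boundedly many terms and bounded exponents. Also $Z_1,Z_1'\ge e^{-R|y|-R^2/2}$. Lemma 3.2 and Cauchy's estimates in $s$ give $\|\nu_1\|\le Ce^{C|y|}\delta$, so $H_1\le C\delta^2$ by (4). It remains to prove
$$\delta\le C\sum_{k=1}^LD_k^{1/2}.\tag{7}$$

*Step 1 : partial inversion.* We may decrease $\kappa$ so that $\kappa\le e^{-R^2/2}$. Let $V\subset\mathbf C^N$ be the sum of the generalized eigenspaces of $A$ for the eigenvalues of modulus at least $\kappa$, and define $V'$ likewise. Their codimensions are at most $r$ and $r'$. The Perron eigenvalue of $A$ is at least $e^{-R^2/2}$, so $V\ne0$.

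The eigenvalues of $A$ on $V$, and of $A\otimes A'$ on $V\otimes V'$, have moduli in $[\kappa^2,1]$. By the Cayley–Hamilton theorem,
$$|f|\le C\,|Af|\quad(f\in V),\qquad\qquad\zeta=\sum_{k=1}^{N_0^2}c_k\,(A\otimes A')^k\zeta\quad(\zeta\in V\otimes V'),\tag{8}$$
with uniformly bounded coefficients $c_k$.

Let $E(s)={\rm diag}[e^{s(a_i+a_j')}]$, so that $M(y)=E(y)(A\otimes A')$. Then $(p\otimes p')^*E(s)(A\otimes A')^k\zeta$ is the value at $(s,0,\dots,0)$ of the exponential sum
$$(y_0,\dots,y_{k-1})\mapsto Z_kZ_k'\,(p_k\otimes p_k')^*\zeta .$$
By Lemma 3.2, its modulus is at most $C_s\,\mathbf E|(p_k\otimes p_k')^*\zeta|$, whatever $p$ and $p'$. Using (8) and restarting at time $1$, we obtain for $\zeta\in V\otimes V'$ and real $s$
$$\mathbf E|(p_1\otimes p_1')^*E(s)\,\zeta|\le C_s\sum_{k=2}^L\mathbf E|(p_k\otimes p_k')^*\zeta|.\tag{9}$$

*Step 2 : choice of $\zeta$.* Suppose that (7) fails, and take a sequence of pairs of models along which $\delta>0$ and $\sum_{k=1}^LD_k^{1/2}=o(\delta)$. We omit the index of this sequence and pass to subsequences freely. In particular, $N$ and $N'$ are constant and all parameters converge.

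Consider the complex polynomials $P$ of degree at most $J$ such that $(P(a_i))_i\in V$ and $(P(a_j'))_j\in V'$. They form a space of dimension at least $J+1-r-r'=2$. Choose a plane in this space. We may assume that these planes converge, and we choose bases $(P_1,P_2)$ converging to a basis $(\bar P_1,\bar P_2)$ of the limit plane with $\deg\bar P_1<\deg\bar P_2$.

Write $(P_l(a_i))_i=\chi f_l$ for $l=1,2$, with $\chi\ge0$, $f_l\in V$ and $|f_1|+|f_2|=1$. If $\chi=0$, any such $f_1,f_2$ will do. We may assume that $f_1$ and $f_2$ converge. Since the $a_i$ are distinct, we regard $f_l$ as a function on $\{a_1,\dots,a_N\}$. Put
$$\zeta=f_1\otimes(P_2(a_j'))_j-f_2\otimes(P_1(a_j'))_j\ \in V\otimes V'.$$
Then
$$(p_k\otimes p_k')^*E(s)\,\zeta=\mu_k[f_1e^{sa}]\;\nu_k[P_2e^{sa}]-\mu_k[f_2e^{sa}]\;\nu_k[P_1e^{sa}].\tag{10}$$
Indeed, this holds with $\mu_k'$ in place of $\nu_k$, and the right side vanishes with $\mu_k$ in place of $\nu_k$. At $s=0$, (10) is bounded by $C|m_k-m_k'|$. Hence the right side of (9) is $o(\delta)$.

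*Step 3 : the limit.* By Lemma 3.2 and Montel's theorem, we may assume that $g/\delta$ converges locally uniformly on $\mathbf C^2$ to an entire function $\bar g$. It is nonzero, since its $L^1$ norm on $[-1,1]^2$ is $1$. For $0\le j\le J$ we have $\int_{-1}^1|\partial_s^jg(y,0)|\,dy\le CD_1^{1/2}=o(\delta)$. Therefore
$$\bar g(y,s)=g_n(y)\,s^n+O(s^{n+1}),\qquad\text{with }n>J\text{ and }g_n\not\equiv0 .$$
The functions $Z_1\,\mu_1[f_le^{sa}]$ converge to
$$F_l(y,s)=\sum_{i,j}p^i\,e^{ya_i}A^{i,j}f_l^j\,e^{sa_j},$$
where all parameters now denote their limits. By (9), (10) and analytic continuation,
$$F_1\;\bar P_2(\partial_s)\bar g=F_2\;\bar P_1(\partial_s)\bar g .\tag{11}$$

The function $\bar P_l(\partial_s)\bar g$ vanishes along $s=0$ to order exactly $n-\deg\bar P_l$. Comparing the coefficients of $s^{n-\deg\bar P_2}$ in (11) gives $F_1(y,0)\equiv0$. The $a_i$ are distinct and the $p^i$ are positive, so $Af_1=0$. The first part of (8) passes to the limit, hence $f_1=0$.

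Now $F_1\equiv0$, so (11) gives $F_2\equiv0$, and the same argument gives $f_2=0$. This contradicts $|f_1|+|f_2|=1$, and proves (7). □

### 3.2 Arbitrary state spaces

We return to $\psi(y)=y$, in any dimension $d$. The two chains now take values in arbitrary measurable spaces $S$ and $S'$, with transition kernels $Q$ and $Q'$ and arbitrary initial distributions. The signals are $h(X_n)$ and $h'(X_n')$, where $h,h'$ are measurable and bounded by $R$. Section 1.2 carries over, with $\mu_n$ the image of $p_n$ by $h$.

We say that $Q$ has *holding probability* $\eta$ if $Q=\eta I+(1-\eta)\tilde Q$ for some Markov kernel $\tilde Q$.

**Theorem 3.3** *Let $1/2<\eta\le1$. There exist $C$ and $\gamma>0$, depending only on $(d,R,\eta)$, such that*
$$K_{\rm ML}\le C\,K_{\rm CLS}^{\,\gamma}$$
*whenever both kernels have holding probability $\eta$. Moreover, if $D_n=0$ for all $n$, the two observation processes have the same law.*

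*Proof.* We work on bounded measurable functions on $S\times S'$, with the supremum norm. Let $A=e^{-|h|^2/2}Q$ act on the first variable, and $A'=e^{-|h'|^2/2}Q'$ on the second. These contractions commute. Put $u=h+h'$ and $\xi=h-h'$. Identity (2) holds with $M(y)=e^{y\cdot u}AA'$.

*Step 1 : approximate inversion.* The holding probability gives
$$\|I-A\|,\ \|I-A'\|\le\rho:=1-(2\eta-1)e^{-R^2/2}<1 .$$
Fix $\rho_1\in(\rho,1)$. The set $\{(1-z)(1-z'):|z|,|z'|\le\rho_1\}$ is a compact subset of $\mathbf C\setminus(-\infty,0]$, because both factors have positive real part. Apply Runge's theorem to $1/w$ on this slit plane. We obtain a polynomial $P$ with $P(0)=0$ and
$$|1-P((1-z)(1-z'))|\le\tfrac14(1-\rho/\rho_1)^2\qquad\text{for }|z|,|z'|\le\rho_1 .$$
Bound the coefficients in $(z,z')$ by Cauchy's estimates, and substitute $I-A$ and $I-A'$. This gives $\|I-P(AA')\|\le1/4$.

Let $T=e^{\tau^2|u|^2/2}AA'$. Since $\|T-AA'\|\le e^{2\tau^2R^2}-1$, we can fix $\tau\in(0,1/2]$, depending only on $(R,\eta)$, such that $\|I-P(T)\|\le1/2$. For $j\ge1$, the polynomial $P_j=1-(1-P)^j$ satisfies
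$$\|I-P_j(T)\|\le2^{-j}.\tag{12}$$
It has no constant term, its degree is at most $jl$ with $l=\deg P$, and the moduli of its coefficients sum to at most $C^j$.

*Step 2 : Laplace transforms.* Let $|z|\le2R$. Integrate (2) with $y_0$ distributed as $\mathcal N(z,\tau^2I)$ and the other variables as $\mathcal N(0,\tau^2I)$. The densities of these laws with respect to $\lambda$ are bounded by $Ce^{-R|y|}$, while $Z_k'\le\prod_ie^{R|y_i|}$. Hence, for $k\ge1$,
$$|(p\otimes p')[e^{z\cdot u}\,T^k\xi]|\le C^kD_k^{1/2}.$$
Together with (12), this yields
$$|(p\otimes p')[e^{z\cdot u}\xi]|\le\epsilon_j:=C^j\sum_{k=1}^{jl}D_k^{1/2}+C\,2^{-j}.$$

Let $\phi(z)=\mu_0[e^{z\cdot a}]$ and $\phi'(z)=\mu_0'[e^{z\cdot a}]$. The left side above equals $|\phi'^2\,\nabla(\phi/\phi')|$. On the ball $|z|\le2R$, both transforms lie between $e^{-2R^2}$ and $e^{2R^2}$, and both equal $1$ at the origin. Therefore $|\phi-\phi'|\le C\epsilon_j$ on this ball.

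*Step 3 : divergence.* We use the $\chi^2$ computation of Wu and Yang [14]. Let $\nu=\mu_0'-\mu_0$ and $m=m_0'$. Jensen's inequality gives $\pi_0'(y)\ge e^{m\cdot y-R^2/2}$, hence
$$H_0\le e^{R^2/2}\int(\pi_0-\pi_0')^2e^{-m\cdot y}\,d\lambda=e^{(R^2+|m|^2)/2}\int e^{-m\cdot a}\,(\phi'-\phi)(a-m)\,\nu(da)\le C\epsilon_j .$$
By restarting and Jensen's inequality,
$$H_n\le C^j\sum_{k=1}^{jl}D_{n+k}^{1/2}+C\,2^{-j}\qquad\text{for all }n\ge0,\ j\ge1 .$$
If all $D_n$ vanish, letting $j\to\infty$ shows that all $H_n$ vanish.

In general, averaging over $n$ gives $K_{\rm ML}\le C_1^jK_{\rm CLS}^{1/2}+C_12^{-j}$ for all $j\ge1$, for some $C_1\ge1$. If $K_{\rm CLS}=0$, let $j\to\infty$. Otherwise, take the least $j\ge1$ with $(2C_1)^jK_{\rm CLS}^{1/2}\ge1$. Since $K_{\rm CLS}\le2R^2$, this gives the result with $\gamma=\log2/(2\log(2C_1))$. □

## 4 Examples

**The mean parametrization.** Two different densities with the same mean define one-state models with $K_{\rm CLS}=0<K_{\rm ML}$. So Theorem 2.1 can hold only for families whose members are determined by their means.

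**The determinant.** Let the true signal be the stationary symmetric chain on $\{-1,1\}$ with second eigenvalue $\kappa\ge0$, observed in standard Gaussian noise. Let the candidate signal be $0$. Then $|m_n|\le\kappa$ and $m_n'=0$, so $K_{\rm CLS}\le\kappa^2/2$. By convexity, $H_n$ is at least the divergence of $\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$ from $\mathcal N(0,1)$. Hence $C_0$ grows at least like $\kappa^{-2}$ as $\kappa\to0$, and invertibility cannot be dropped.

**The number of moments.** Give weight $2^{-2r}\binom{2r+1}{k}$ to each integer $k\in\{0,\dots,2r+1\}$. The even and the odd integers then carry two different probability measures, with $r+1$ atoms each and the same first $2r$ moments. The corresponding i.i.d. signals satisfy the hypotheses of Theorem 3.1 with $r'=r$. So when $r=r'$, the number $r+r'+1$ cannot be lowered.

**The holding probability.** An i.i.d. signal uniform on $\{-c,c\}$ has holding probability $1/2$, and its predictor is $0$ for every $c$. The threshold in Theorem 3.3 is therefore sharp.

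**The numerical example of [7].** It has three states with means $(5,3,7)$, standard Gaussian noise, and a positive transition matrix with determinant $0.2235$. The RCLSE is reported there to estimate the means very slowly. By Theorem 2.1, this is not due to a local loss of identifiability: near the true value, the two contrasts have the same zeros, and their Hessians have the same kernel. Singular candidates, such as the uniform matrix used there as initial estimate, are covered by Theorem 3.1 with $r=0$ and $r'=2$. If $(Y_n,Y_n^2,Y_n^3)$ is predicted, the two contrasts are equivalent over all three-state candidates with means in a given bounded set.
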